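# PipeDNG: The Optimal Number of Children for a Multi-Agent Search Node with Additive Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ agents and $d$ actions per agent, Monte Carlo Tree Search (MCTS) can expand only a few of the $d^n$ joint actions at a node. MALinZero fits an additive reward model $\theta\in\mathbb R^{nd}$ and generates children dynamically up to a cap, but its regret analysis has no cap. We determine what the cap costs at a single node whose mean reward is exactly additive, with $\|\theta\|_2\le S$. For $\varepsilon\le 1/50$, finding a joint action within $\varepsilon S\sqrt n$ of the best with probability $2/3$ takes
$$\Theta\big(\min\{nd,\ d+n/\varepsilon^2\}\big)$$
children, with no hidden logarithms. The lower bound holds for every generation rule, and it forces linear regret when the cap is below a small constant multiple of $nd$. The upper bound is attained by PipeDNG, a randomized polynomial-time rule with very large constants, which superposes many binary searches on the same joint actions. For fixed $\varepsilon$ it uses $O(n+d)$ children. Deterministic rules need $\Theta(nd)$, and rules that sample all children in advance need $\Theta\big((n+d)\ln d/\ln(2+d/n)\big)$.

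## 1 Introduction

Planners for large action spaces keep only a few children at each search node. Sampled MuZero [2] and MAZero [3] draw them from a policy. MALinZero, due to Tang, Chen and Lan [1], treats the joint reward as a sum of unknown per-agent rewards. It samples some children and then adds others with a linear upper confidence rule, LinUCT. This step is called Dynamic Node Generation (DNG). It stops when the node has $\chi$ children.

The regret bound stated in [1] has order $nd\sqrt T\ln T$ for a fixed loss function, and it lets LinUCT choose from all $d^n$ joint actions in every round. It does not cover a capped node. With $n(d-1)+1$ children one can learn the entire reward function. With fewer, some directions of $\theta$ are never observed, however long the search runs. How well can any rule do then?

We answer this question up to constant factors, for one node with exactly additive mean rewards and the norm bound $\|\theta\|_2\le S$ of [1]. Rewards lie in $[-S\sqrt n,S\sqrt n]$, so we measure error as a fraction $\varepsilon\le1/50$ of $S\sqrt n$. We require success probability $2/3$.

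Our contributions are the following.

- We prove that every rule needs $\Omega(\min\{nd,\,d+n/\varepsilon^2\})$ children, even with noiseless rewards.
- We construct PipeDNG, which matches this bound. It also works under subgaussian noise with polynomially many visits.
- We deduce that for $C(n+d)\le\chi\le c\,nd$ and polynomially long horizons, the best regret per round at this confidence is $\Theta(nS/\sqrt\chi)$. Here $c,C$ are absolute constants.
- For fixed $\varepsilon$, we also find the optimal number of children for deterministic rules and for rules that sample in advance. At $n=d$ these are $\Theta(n^2)$ and $\Theta(n\ln n)$, against $\Theta(n)$ for PipeDNG.

## 2 Related Works and Background

Let $n\ge1$ and $d\ge2$. We identify a joint action $a\in[d]^n$ with its $n$-hot vector. Its mean reward is $\langle\theta,a\rangle=\sum_i\theta_{i,a_i}$, and its gap is $\Delta(a)=\max_{a'}\langle\theta,a'-a\rangle$.

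A *rule of width* $\chi$ evaluates at most $\chi$ joint actions, called its *children*, and then outputs any joint action $\hat a$. It may be adaptive and randomized, it knows $S$, and it sees the exact mean reward of each child. It is *$\varepsilon$-accurate* if
$$\Pr\big[\Delta(\hat a)\le\varepsilon S\sqrt n\big]\ge 2/3\qquad\text{whenever }\|\theta\|_2\le S .$$
Let $\chi^*(n,d,\varepsilon)$ be the least width of an $\varepsilon$-accurate rule. In the *noisy model* of [1], each visit to a child returns its mean reward plus conditionally $1$-subgaussian noise. The regret of a sequence of plays is $\mathrm{Reg}_T=\sum_{t\le T}\Delta(A_t)$. Constants are absolute unless stated otherwise.

**Search over product action sets.** NonZero [4] follows MALinZero with a nonlinear reward model. The number of noisy samples needed for additive rewards is studied in [5, 6]. Peng and Yang [7] study feedback rounds and query costs for sparse rewards on product sets, and they also pack candidates into signed Hadamard designs. Our resource is the number of distinct joint actions, and we assume no sparsity.

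**Mastermind.** If each agent has one action worth $1$ and all others worth $0$, evaluating a child is a move of black-peg Mastermind. For $n=d$, Chvátal [8] used $O(n\ln n)$ moves, Doerr et al. [9] used $O(n\ln\ln n)$, and Martinsson and Su [10] used $O(n)$.

The last of these is the closest earlier work. We take from it signed queries, tokens that slide down a binary tree of positions, and the idea of overlapping different depths through an identity of Cantor–Mills type [11]. Its decoder separates the overlapped answers by parity, which is unavailable for arbitrary real rewards. We replace that decoder and control the resulting errors. Our random sign probes follow Erdős and Rényi [12] and [8].

**Sparse recovery.** Indyk, Price and Woodruff [13] recover approximately $k$-sparse vectors in $\mathbb R^m$ from $O(k\ln\ln(m/k))$ adaptive linear measurements; see also [14]. For $k$ of order $n$ and $m=nd$, this is $O(n\ln\ln d)$ measurements, which need not be joint actions. Our auxiliary Theorem 4 adapts known tools: CountSketch [16], the entropy argument of [9], the Gaussian channel argument of [15], and a standard trace argument for widths [18].

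## 3 PipeDNG for Multi-Agent MCTS

This section states the results and describes the rule. Full proofs are in Appendix A.

### 3.1 Characterizing Width and Regret

**Theorem 1 [Optimal Width].** *For all $n\ge1$, $d\ge2$ and $0<\varepsilon\le1/50$,*
$$\chi^*(n,d,\varepsilon)=\Theta\big(\min\{nd,\ d+n/\varepsilon^2\}\big).$$
*The upper bound also holds in the noisy model, with the number of visits and arithmetic operations polynomial in $n,d,1/\varepsilon,1/S$.*

**Proof sketch.** The upper bound is explained in Section 3.2. For the lower bound we hide good actions in a random background. A Gaussian background is unsuitable, because its own largest entries would beat a planted action of the same scale. We use a bounded background with a smooth density.

Raising one entry of $\theta$ looks to the rule exactly like shifting $\theta$ by the projection of that change onto the span of the children. This span depends on $\theta$. However, integration by parts along the unobserved directions shows that the projected shift barely changes the density, on average over entries.

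**Corollary 2 [Regret under a Cap].** *There are constants $c,C>0$ such that the following holds for policies that play at most $\chi$ distinct joint actions, with $\|\theta\|_2\le S$.*

*(a) If $1\le\chi\le c\,nd$, then for every policy and every $T$ there is a noiseless instance on which $\mathrm{Reg}_T\ge c\,TS\min\{\sqrt n,\ n/\sqrt\chi\}$ with probability greater than $1/3$.*

*(b) If $C(n+d)\le\chi\le nd$ and $T$ exceeds a fixed polynomial in $n,d,1/S$, then some policy has $\mathrm{Reg}_T\le C\,TnS/\sqrt\chi$ with probability at least $2/3$ on every noisy instance.*

Thus no choice of loss, prior or exploration bonus extends the sublinear regret bound of [1] to caps below $c\,nd$.

### 3.2 Pipelining Dynamic Node Generation

Fix a baseline joint action $a^0$ and a unit $\delta>0$. Put $z_{ij}=(\theta_{ij}-\theta_{i,a_i^0})/\delta$. If $a^0$ is uniformly random, then
$$\mathbb E\|z\|_F^2\le 2S^2/\delta^2. \tag{1}$$
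A *signed query* is a matrix $q$ with entries in $\{0,\pm1\}$ and at most one nonzero entry per row. Form $a^+$ and $a^-$ from $a^0$ by substituting the actions marked $+1$ and $-1$, respectively. Then $\langle q,z\rangle=\langle\theta,a^+-a^-\rangle/\delta$, so a signed query costs two children.

We split the agents into teams and treat each team separately.

**Theorem 3 [Guarantee for One Team].** *Let $N\le d$ be a power of two. Let $z\in\mathbb R^{N\times d}$ have a known zero entry in each row, and put $\Lambda=d+\|z\|_F^2$. Suppose signed queries are answered with errors of size at most $\nu=1/(100N)$, which may depend on the past. Without knowing $\Lambda$, Algorithm 1 runs in time polynomial in $d$, asks $O(\Lambda)$ queries in expectation, and returns $\hat a$ with*
$$\mathbb E\sum_{i}\big(\max_j z_{ij}-z_{i,\hat a_i}\big)=O(N\Lambda/d).$$

A *block of depth $t$* is a dyadic interval of $N2^{-t}$ rows. For a block $v$, write $z_j(v)=\sum_{i\in v}z_{ij}$. To *measure* a quantity is to spend one query on it alone. To *descend* in column $j$ is to measure both halves of the current block, move to the half with the larger absolute value, and repeat.

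Descending in every column would cost order $d\ln N$ queries. The pipeline instead lets searches at different depths share queries. Deep searches are combined by a Hadamard matrix, so a shallow search added to the same queries disturbs them only slightly. When the deep searches finish, their contributions are approximately known. Subtracting them reveals the shallow answers. Searches that go wrong are repeated in a later pass.

**Algorithm 1: PipeDNG**

1. Independently permute the entries of each row, multiply each row by a sign, and permute the rows, all uniformly at random.
2. Measure each column sum and call the result $y_j$. Let $P$ be the least integer $P\ge8$ with $P^2\ge\log_2N$. Set $J_8=[d]$.
3. For each pass $p=8,\dots,P-1$:
   - For $j\in J_p$, descend from the root to depth $4p$. Let $x_j$ be the measured value of the block reached. If $|x_j|\ge1$, put *token* $j$ on that block.
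   - Run the pipeline of Appendix A.1. Each token either *fails* or *retires* on a block with a measured value $x_j'$. It is *settled* if it retires with $|x'_j|\ge|x_j|/2$.
   - For each token settled at the bottom level of the pipeline, descend to a single row and record the measured entry.
   - Let $J_{p+1}$ consist of the unsettled tokens and all $j$ with $|y_j|\ge(p+1)^4$.
4. For $j\in J_P$, descend from the root to a single row and record the measured entry.
5. Undo step 1. Choose the largest recorded entry in each row, counting the known zero as recorded.

### 3.3 Removing Randomness or Feedback

The two stages of MALinZero suggest two restricted classes of rules. One samples its children in advance, and the other computes them deterministically from earlier answers. Neither class attains the width of Theorem 1 in general.

**Theorem 4 [Restricted Rules].** *Fix $0<\varepsilon\le1/50$, with exact evaluations.*

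*(a) Every deterministic $\varepsilon$-accurate rule has width at least $(1-\varepsilon^2)nd-n-1$, and width $n(d-1)+1$ suffices.*

*(b) Among $\varepsilon$-accurate rules that draw all children before seeing any reward, the least width is*
$$\Theta\!\left(\frac{(n+d)\ln d}{\ln(2+d/n)}\right),$$
*with constants depending on $\varepsilon$.*

## 4 Conclusions

A node with additive rewards and a Euclidean norm bound needs $\Theta(n+d)$ children for any fixed relative accuracy $\varepsilon\le1/50$. It needs $\Theta(nd)$ children for sublinear regret. Theorem 1 gives the trade-off between these two regimes.

**Limitations:** The results concern one node and exact additivity. The constants are very large, and the pipeline is invoked only when $N>2^{64}$. PipeDNG therefore establishes the optimal order but is not a practical planner. We have not optimized the number of noisy visits.

## References

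1. S. Tang, J. Chen, T. Lan. MALinZero: Efficient low-dimensional search for mastering complex multi-agent planning. NeurIPS 2025. arXiv:2511.06142.
2. T. Hubert et al. Learning and planning in complex action spaces. ICML 2021.
3. Q. Liu et al. Efficient multi-agent reinforcement learning by planning. ICLR 2024.
4. S. Tang, Z. Zhang, M. Imani, T. Lan. NonZero: Interaction-guided exploration for multi-agent Monte Carlo tree search. arXiv:2605.00751.
5. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
6. L. Xu, J. Nguyen, W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120.
7. Y. Peng, Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245.
8. V. Chvátal. Mastermind. Combinatorica 3, 1983.
9. B. Doerr, C. Doerr, R. Spöhel, H. Thomas. Playing Mastermind with many colors. J. ACM 63, 2016.
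10. A. Martinsson, P. Su. Mastermind with a linear number of queries. arXiv:2011.05921.
11. D. Cantor, W. Mills. Determination of a subset from certain combinatorial properties. Canad. J. Math. 18, 1966.
12. P. Erdős, A. Rényi. On two problems of information theory. Magyar Tud. Akad. Mat. Kutató Int. Közl. 8, 1963.
13. P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS 2011.
14. V. Nakos, X. Shi, D. Woodruff, H. Zhang. Improved algorithms for adaptive compressed sensing. ICALP 2018.
15. E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS 2011.
16. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
17. P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.
18. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 3

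**Setup.** Here $z$ denotes the matrix after step 1. Fix a pass $p$, so that $8\le p<\sqrt{\log_2N}$. Let $Q$ be the power of two in $[d/p^2,\,2d/p^2)$, and define $D^*$ by $2^{D^*}=\min\{N,Q\}$. Since $N\le d$, a block of depth $D^*$ has at most $p^2$ rows. In particular, $D^*>p^2-2\log_2p>4p$.

Levels are numbered from $p$. Define
$$h_r=2^{\lfloor\log_2r\rfloor},\qquad M_r=h_r^{20},\qquad D_p=4p,\qquad D_{r+1}=\min\{D_r+100\log_2h_r,\ D^*\}.$$
Let $R$ be the last index with $D_R<D^*$. A *level-$r$ block* has depth $D_r$, and level $R+1$ is the *bottom*. A level-$r$ block contains $b_r=2^{D_{r+1}-D_r}\le h_r^{100}$ blocks of the next level, with equality for $r<R$. Its *capacity* is the integer $\kappa_r=Q2^{-D_r}$.

*Stopping.* A block of level $r\le R$ is *crowded* if it receives more than $\kappa_r$ tokens. Every token $j$ that arrives on a crowded or bottom block $w$ stops there. We measure $z_j(w)$ and call the result $x_j'$. The token retires if $|x_j'|\ge1/2$ and fails otherwise.

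No token moves below a crowded block, so crowded blocks are disjoint and hold disjoint sets of tokens. A level-$r$ block has $N\kappa_r/Q$ rows. Hence
$$\#\{\text{rows in crowded blocks in pass }p\}\le N|J_p|/Q\le Np^2|J_p|/d. \tag{2}$$

*Probes.* A *level-$r$ group* is a set of at most $h_r$ tokens $j$ on distinct level-$r$ blocks $v_j$. It has one *amplitude probe* $z_j(v_j)$ per token. It also has $299h_r$ *sign probes*
$$\sum_j\ \sum_{w\subseteq v_j}s_{t,w}\,z_j(w),\qquad t=1,\dots,299h_r,$$
where $w$ ranges over level-$(r+1)$ blocks and the $s_{t,w}$ are fresh independent uniform signs. We identify a probe with the corresponding signed query. The contribution of one token to one probe is a *term*.

*Predictions.* When a token fails, we measure each of its terms in this pass and use the results as their *predictions*. When token $j$ retires on $w$, we predict its terms by pretending that column $j$ has sum $x'_j$ on $w$ and vanishes elsewhere. Predictions extend linearly to signed sums of probes.

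*Decoding.* The schedule below supplies an approximate value, or *reading*, of each probe. Let $\alpha_j$ be the amplitude readings of a level-$r$ group. Tokens with $|\alpha_j|<\frac12+\frac1r$ fail, and we subtract their measured terms from the sign readings. Call the results $\beta_t$. The remaining tokens move to level-$(r+1)$ blocks $w_j\subseteq v_j$ chosen by exhaustive search to minimize the *residual*
$$\max_t\Big|\beta_t-\sum_j s_{t,w_j}\alpha_j\Big|.$$

*Jobs.* A *level-$r$ job* owns $W_r$ level-$r$ blocks, where $W_p=2^{4p}$ and $W_{r+1}=h_r^{81}$. It issues $L_r$ *requests*, which are signed queries supported on its blocks. The response to a request $q$ has the form $\langle q,z\rangle+e$, and we call $e$ the *interference*. The pipeline is the single level-$p$ job, whose requests are actual queries.

A job divides its blocks into $m_r=W_r/h_r\ge r^2$ *classes* of $h_r$ blocks. For $g\le\kappa_r$, the $g$-th group of a class consists of the $g$-th token, if any, on each uncrowded block. A class therefore has at most $300h_r\kappa_r$ probes.

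A level-$R$ job requests its probes one at a time, padding with zeros to length $L_R=300W_R\kappa_R$. It uses the responses as readings and decodes.

For $r<R$, a class contains $h_rb_r=M_rW_{r+1}$ blocks of the next level. We divide them among $M=M_r$ sub-jobs. The job works in $m_r+1$ phases of $L_{r+1}$ rounds each. Phase $c$ runs the sub-jobs of class $c-1$ and sends the probes of class $c$. Missing requests and probes are zero.

In one round, let $q_1,\dots,q_M$ be the sub-jobs' requests and $\pi_1,\dots,\pi_M$ the next probes. Let $H$ be the $M\times M$ Sylvester–Hadamard matrix. For each $k\le M$, the job requests $\pi_k+\sum_lH_{kl}q_l$ and receives a response $Y_k$ with interference $e_k$. It answers sub-job $l$ with
$$\frac1M\sum_kH_{kl}Y_k=\langle q_l,z\rangle+\frac1M\sum_kH_{kl}\big(\langle\pi_k,z\rangle+e_k\big). \tag{3}$$
By the end of the phase, all tokens of class $c-1$ have retired or failed. Each $q_l$ is a signed sum of their probes, so it has a prediction $\hat q_l$. The reading of $\pi_k$ is $Y_k-\sum_lH_{kl}\hat q_l$. The job now decodes class $c$.

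**Lemma 1 (Schedule).** *The pipeline is well defined, and $L_p\le600Q$.*

*Proof.* The supports of $\pi_k,q_1,\dots,q_M$ lie in disjoint sets of rows, so each request is a signed query. We have $L_r=(m_r+1)M_rL_{r+1}$ and $h_r\kappa_r=M_rW_{r+1}\kappa_{r+1}$. Hence
$$\frac{L_r}{W_r\kappa_r}=\Big(1+\frac1{m_r}\Big)\frac{L_{r+1}}{W_{r+1}\kappa_{r+1}}.$$
Since $\prod_{r\ge8}(1+r^{-2})<2$, these ratios lie in $[300,600]$. A phase thus has $M_rL_{r+1}\ge300h_r\kappa_r$ requests, enough for the probes of one class. Finally, $W_p\kappa_p=Q$. ∎

Let $\ell_j(v)$ be the row reached from $v$ by descending with exact values, breaking ties to the left. Writing $v',v''$ for the halves of $v$, define
$$\xi_t(j)=\max_{v\text{ of depth }t}\min\{|z_j(v')|,|z_j(v'')|\},\qquad \Xi_t(j)=\nu+\sum_{t\le t'<\log_2N}\xi_{t'}(j).$$

**Lemma 2 (Deep Blocks Are Nearly One-Sparse).**

*(a) If $v$ has depth $t$ and $\ell=\ell_j(v)$, then every block $w\subseteq v$ satisfies $|z_j(w)-z_{\ell j}\mathbf 1\{\ell\in w\}|\le\Xi_t(j)$.*

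*(b) $\mathbb E\sum_j\Xi_t(j)\le4\Lambda2^{-t/4}$.*

*(c) The prediction error $e$ of any level-$r$ term of token $j$ satisfies $\min\{1,|e|\}\le4b_r\Xi_{D_r}(j)$.*

*Proof.* (a) If $\ell\in w$, the difference is a sum over discarded halves, at most one per depth. Otherwise $w$ lies in a discarded half, whose absolute sum is at most $\xi_{t'}(j)$ for some $t'\ge t$. Passing from a block of depth $t''>t'$ to either half increases the absolute sum by at most $\xi_{t''}(j)$.

(b) Condition on the permutations within rows, and let $z_j$ denote column $j$. We have $\xi_t(j)^4\le\sum_vz_j(v')^2z_j(v'')^2$. Averaging over the signs leaves a sum of products $z_{ij}^2z_{i'j}^2$ over pairs of rows that share a block of depth $t$. A given pair does so with probability at most $2^{-t}$. Thus $\mathbb E\xi_t(j)\le\|z_j\|_22^{-t/4}$. Now use $\sum_{k\ge0}2^{-k/4}<7$, $\sum_j\|z_j\|_2\le\Lambda/2$ and $\nu\le2^{-t/4}/100$.

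(c) Write $\Xi=\Xi_{D_r}(j)$. We may assume $\Xi<1/4$. If the token fails, then $|e|\le\nu\le\Xi$. Otherwise it retires on a block $w$ inside its level-$r$ block $v$, and $|z_j(w)|\ge\frac12-\nu>\Xi$. By (a), $\ell=\ell_j(v)$ lies in $w$ and $|x'_j-z_{\ell j}|\le2\Xi$. Applying (a) to the at most $b_r$ blocks in the term gives $|e|\le(b_r+2)\Xi$. ∎

For a token $j$ in a level-$r$ group, put $\ell=\ell_j(v_j)$ and $\mu_j=z_{\ell j}$. Let $w_j^*$ be the next-level block containing $\ell$, and let $G$ be the set of tokens in the group with $|\mu_j|\ge1/4$. Call the group *good* if the following hold, and *bad* otherwise.

1. Every reading has error at most $r^{-3}$.
2. Every token has $b_r\Xi_{D_r}(j)\le r^{-3}$.
3. For each choice $(w_j)_{j\in G}\ne(w_j^*)_{j\in G}$ of next-level blocks $w_j\subseteq v_j$, some $t$ has $\big|\sum_{j\in G}(s_{t,w_j}-s_{t,w_j^*})\mu_j\big|\ge1/4$.

**Lemma 3 (Good Groups).** *A token that fails on a level-$r$ block was in a bad group at level $r-1$ or $r$. A token that is never in a bad group is settled.*

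*Proof.* Consider a good level-$r$ group and put $\eta=r^{-3}$. Lemma 2(a) gives $|\alpha_j-\mu_j|\le2\eta$, so all tokens passing the amplitude test lie in $G$. Summing over these tokens, $\beta_t$ is within $(h_r+1)\eta$ of $\sum_js_{t,w_j^*}\mu_j$. The choice $(w_j^*)$ therefore has residual at most $4h_r\eta\le1/16$. Any other choice, extended by $w_j^*$ on the rest of $G$, has residual at least $1/4-1/16$ by condition 3. So each passing token moves to $w_j^*$, and its value $\mu_j$ is unchanged.

Such a token has $|\mu_j|\ge\frac12+\frac1r-2\eta$. If it now stops, then $|x_j'-\mu_j|\le2\eta$, so it retires. If it joins a good group at level $r+1$, it passes the test there, because $\frac1r-4r^{-3}\ge\frac1{r+1}$.

At level $p$, a token that stops immediately has $|x'_j-x_j|\le2\nu$ and is settled. A token in a good level-$p$ group has $|\mu_j-x_j|\le2p^{-3}$ and passes the test. This proves the first claim. A token that meets only good groups therefore retires with $|x_j'-x_j|\le4p^{-3}\le|x_j|/2$, which proves the second. ∎

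**Lemma 4 (Few Bad Groups).** *In any pass, the expected number of tokens in bad level-$r$ groups is $O(\Lambda r^{-12})$.*

*Proof.* We bound four sources of bad groups.

*Interference.* Let $\mathcal I_r$ be the sum of squared interferences over all requests of level-$r$ jobs. Let $\mathcal P_r$ be the sum of squared true values of all level-$r$ probes. For any depth, averaging over the row signs gives $\mathbb E\sum_j\sum_vz_j(v)^2=\|z\|_F^2$, where $v$ ranges over all blocks of that depth. Each token visits at most one block per level, and the probe signs are fresh. Hence $\mathbb E\mathcal P_r\le300h_r\Lambda$.

Parseval's identity applied to (3) gives
$$\mathcal I_{r+1}\le\frac2{M_r}(\mathcal P_r+\mathcal I_r).$$
Also $\mathcal I_p\le600Q\nu^2\le dN^{-2}\le\Lambda p^{-19}$. By induction, $\mathbb E\mathcal I_{r+1}\le602\Lambda h_r^{-19}\le\Lambda$. Thus $\mathbb E\mathcal I_r=O(\Lambda r^{-19})$.

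*Prediction errors.* The error of a level-$r$ reading is its interference plus a signed sum $u$ of prediction errors of deeper terms. Let $\mathcal U_r$ be the sum of $\min\{1,|u|\}$ over all level-$r$ readings. A level-$s$ probe occurs in $\prod_{t=r}^{s-1}M_t$ requests of level $r$, and a token has at most $300h_s$ terms at level $s$. For $s\le R$,
$$2^{-D_s/4}\prod_{t=p}^{s-1}M_t=2^{-p}\prod_{t=p}^{s-1}h_t^{-5}\le2^{-s}. \tag{4}$$
Subadditivity of $\min\{1,|\cdot|\}$ and Lemma 2(b,c) now give
$$\mathbb E\mathcal U_r=O\Big(\Lambda\sum_{s>r}s^{101}2^{-s}\Big)=O(\Lambda r^{-19}).$$
At most $4r^6\mathcal I_r+2r^3\mathcal U_r$ readings violate condition 1. Each affects at most $r$ tokens, which gives the claimed bound for that condition.

*Condition 2.* By Lemma 2(b), (4) and Markov's inequality, the expected number of violating columns is at most $4\Lambda r^{103}2^{-r}$. Each affects at most $r$ tokens.

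*Condition 3.* Condition on everything before the group's signs are drawn, and write $h=h_r$. Erdős's Littlewood–Offord theorem [17] states that if $m$ real numbers have absolute value at least $\gamma$, then at most $\binom m{\lfloor m/2\rfloor}$ of their signed sums lie in an open interval of length $2\gamma$.

A choice that differs from $(w_j^*)$ in $k$ places involves $2k$ independent signs. One probe therefore misses the threshold $1/4$ with probability at most $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$. There are at most $(hb_r)^k\le h^{101k}$ such choices. Since $(k+1)^h\ge h^k$ for $1\le k\le h$, condition 3 fails with probability at most
$$\sum_{k=1}^h h^{101k}(k+1)^{-299h/2}\le2h^{-48}.$$
There are at most $d$ tokens, so this contribution is also $O(\Lambda r^{-12})$. ∎

*Proof of Theorem 3.*

**Queries.** By Lemmas 3 and 4, pass $p$ leaves $O(\Lambda p^{-11})$ unsettled tokens in expectation. Also $\mathbb E\sum_jy_j^2\le2\Lambda$. Therefore
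$$\mathbb E|J_p|=O(\Lambda p^{-8})\qquad(8\le p\le P), \tag{5}$$
where the case $p=8$ holds because $|J_8|=d$.

Pass $p$ uses at most $600Q$ requests and $O(p|J_p|)$ measurements for descending and stopping. A failure at level $r$ costs at most $300r^2$ further measurements. By Lemmas 3 and 4, failures cost $O(\Lambda\sum_{r\ge p}r^{-10})$ in expectation. The expected cost of the pass is thus $O(\Lambda p^{-2})$, which sums to $O(\Lambda)$. Steps 2 and 4 cost $d+O(P^2|J_P|)$, which also has expectation $O(\Lambda)$.

**Loss.** In row $i$, fix a largest entry of the original matrix. Let $u_i\ge0$ be its value and $j$ its column after step 1. The row loses at most $2\nu$ if this entry is recorded, and at most $u_i+\nu$ otherwise. Rows with $u_i\le2$ contribute $O(N)$ in total.

Suppose $u_i>2$. Call the row *clear* if $|z_j(w\setminus\{i\})|<u_i/5$ for every block $w$. The other entries of column $j$ have expected squared norm at most $\Lambda/d$, and every block sum is a difference of two prefix sums. By Kolmogorov's maximal inequality, the row is unclear with probability at most $100\Lambda/(du_i^2)$. Unclear rows therefore contribute $O(N\Lambda/d)$ in expectation.

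If the row is clear, then measured block sums in column $j$ exceed $3u_i/4$ in absolute value when the block contains $i$. They are below $u_i/4$ otherwise. Hence every descent from a block containing $i$ follows row $i$. Every pass containing column $j$ gives it a token, and that token can settle only on a block containing $i$.

Suppose the entry is never recorded. Then $j\notin J_P$. Let $p$ be the last pass with $j\in J_p$. The token was settled in that pass, necessarily on a crowded block. Also $|y_j|<(p+1)^4$, so $u_i<\frac43(p+1)^4$. By (2) and (5), the expected sum of these $u_i$ is at most
$$\sum_p\tfrac43(p+1)^4\,\frac{Np^2}d\,\mathbb E|J_p|=O(N\Lambda/d).$$

**Time.** Decoding a group tries at most $R^{100R}$ choices. If $R\le2p$, then $R\le2\sqrt{\log_2N}$. Otherwise $\log_2N\ge D_R=\Omega(R\ln R)$. In both cases $R^{100R}=N^{O(1)}$. All other steps take polynomial time. ∎

### A.2 Proof of Theorem 1 and Corollary 2

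**Setup.** Let $\omega\in\mathbb R^K$ have independent coordinates with density proportional to $(1-t^2)^5$ on $(-1,1)$. Consider a deterministic procedure that asks at most $\chi\le K$ adaptive linear queries from a finite set and has finitely many possible outputs. Let $\mathrm{TV}_k(x)$ be the total variation distance between its outputs on the inputs $x+\omega$ and $x+3e_k+\omega$, where $e_k$ is the $k$-th unit vector.

**Lemma 5 (Most Shifts Go Unnoticed).** *For every $x\in\mathbb R^K$,*
$$\frac1K\sum_k\mathrm{TV}_k(x)=O\big((\chi/K)^{1/4}\big).$$

*Proof.* The density $\varphi$ of $\omega$ is compactly supported and $C^2$ on $\mathbb R^K$. Inside the cube write $\varphi=e^{-V}$, and put $\rho_l=1-|\omega_l|$. The Hessian of $V$ is diagonal, with entries in $[0,10\rho_l^{-2}]$. Moreover, $\mathbb E\rho_l^{-4}=O(1)$.

For each list $\sigma$ of queries followed by an output, let $\Omega_\sigma$ be the set of $\omega\in\mathbb R^K$ for which the input $x+\omega$ produces $\sigma$. Let $\Pi_\sigma$ be the orthogonal projection onto the span of those queries. Translating by a vector in $\ker\Pi_\sigma$ changes no answer, so it preserves $\Omega_\sigma$. The probability of $\sigma$ under the shifted input is therefore
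$$\int_{\Omega_\sigma}\varphi(\omega-3e_k)\,d\omega=\int_{\Omega_\sigma}\varphi(\omega-3\Pi_\sigma e_k)\,d\omega .$$
Let $\Pi$ equal $\Pi_\sigma$ on $\Omega_\sigma$. Then
$$\mathrm{TV}_k(x)\le\mathbb E\Big(1-\frac{\varphi(\omega-3\Pi e_k)}{\varphi(\omega)}\Big)_+ .$$

Put $g_k=9\sum_l\Pi_{lk}^2\rho_l^{-2}$. If $g_k\le1/4$, the shift moves coordinate $l$ by at most $\rho_l/2$. Taylor's theorem for $V$ then bounds the integrand by $3|\langle\nabla V,\Pi e_k\rangle|+20g_k$. The same bound is trivial if $g_k>1/4$. With $Z=\sum_l\Pi_{ll}\rho_l^{-2}$, summing over $k$ gives
$$\sum_k\mathrm{TV}_k(x)\le3\sqrt K\,\big(\mathbb E\|\Pi\nabla V\|^2\big)^{1/2}+180\,\mathbb EZ. \tag{6}$$
Since $\sum_l\Pi_{ll}^2\le\operatorname{tr}\Pi\le\chi$, Cauchy–Schwarz gives $\mathbb EZ=O(\sqrt{\chi K})$.

For $f\in\ker\Pi_\sigma$, the set $\Omega_\sigma$ is a union of full lines in direction $f$. Hence $\int_{\Omega_\sigma}\partial_f^2\varphi=0$ by Fubini's theorem. It follows that
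$$\sum_\sigma\int_{\Omega_\sigma}\operatorname{tr}(\Pi_\sigma\nabla^2\varphi)=\int_{\mathbb R^K}\operatorname{tr}\nabla^2\varphi=0 .$$
Substituting $\nabla^2\varphi=\varphi\,(\nabla V\nabla V^\top-\nabla^2V)$ yields
$$\mathbb E\|\Pi\nabla V\|^2=\mathbb E\operatorname{tr}(\Pi\nabla^2V)\le10\,\mathbb EZ.$$
Inserting these bounds in (6) proves the lemma. ∎

*Proof of Theorem 1.*

**Lower bound of order $d$.** Take an $\varepsilon$-accurate rule of width $\chi$. Let $\theta=(S/\sqrt n)a^*$ for a uniformly random joint action $a^*$. Fix an agent $i$, the other coordinates of $a^*$, and the rule's randomness. Until a child uses the action $a_i^*$, the run coincides with the run in which row $i$ of $\theta$ is zero. That run uses at most $\chi+1$ actions of agent $i$, including its output. So $\Pr[\hat a_i=a_i^*]\le(\chi+1)/d$.

Accuracy requires an expected fraction of at least $\frac23(1-\varepsilon)>0.65$ of the coordinates to be correct. Thus $\chi\ge0.65d-1\ge0.15d$. In particular, $\chi\ge1$.

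**Lower bound of order $\min\{nd,n/\varepsilon^2\}$.** Run the rule three times, evaluate the three outputs, and keep the best. The new rule has width at most $6\chi$ and failure probability at most $1/27$.

Put $m=\min\{d,\lfloor1/(1000\varepsilon^2)\rfloor\}\ge2$, $K=nm$ and $\gamma=S/(3\sqrt K)$. Independently for each agent, let $I_i=0$ with probability $1/2$, and let $I_i$ be uniform on $[m]$ otherwise. Put $x_I=3\sum_{i:I_i\ne0}e_{i,I_i}$. Let $\theta=\gamma(x_I+\omega)$ on the first $m$ actions of each agent, and let $\theta$ vanish elsewhere. Then $\|\theta\|_2^2\le\gamma^2n(m+15)\le S^2$.

Call agent $i$ a *miss* if $I_i\ne0$ and $\hat a_i\ne I_i$. Each miss adds at least $\gamma$ to the gap. Fix the rule's randomness. Comparing $I_i=j$ with $I_i=0$ gives
$$\Pr[\hat a_i=I_i]\le\frac1{2m}\sum_{j\le m}\Big(\Pr[\hat a_i=j\mid I_i=0]+\mathbb E[\mathrm{TV}_{ij}(x_I)\mid I_i=0]\Big)\le\frac14+\frac1m\sum_{j\le m}\mathbb E\,\mathrm{TV}_{ij}(x_I).$$
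If $\chi/K$ is below a sufficiently small constant, Lemma 5 shows that the expected number of misses is at least $n/2-n/4-n/20=n/5$. There are then at least $n/10$ misses with probability at least $1/9$. On that event,
$$\Delta(\hat a)\ge\frac{\gamma n}{10}=\frac{S\sqrt n}{30\sqrt m}>\varepsilon S\sqrt n .$$
This contradicts the failure probability $1/27$. Hence $\chi=\Omega(nm)$. Together with $\chi=\Omega(d)$, this proves the lower bound.

**Upper bound.** A baseline and its $n(d-1)$ single-agent deviations determine an optimal action. This handles the term $nd$, and hence the case $\varepsilon^2d<1$.

Otherwise, let $N$ be the largest power of two not exceeding $\min\{n,\varepsilon^2d\}$. Choose a uniformly random baseline and put $\delta=\varepsilon S/\sqrt n$. Split the agents into at most $2n/N$ teams of $N$ rows, padding with zero rows, and apply Theorem 3 to each team. By (1), the teams' values of $\Lambda$ have expected sum at most $2nd/N+2n/\varepsilon^2$. The expected number of children is therefore $O(d+n/\varepsilon^2)$. The expected gap is
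$$O\Big(\frac{\delta N}d\Big(\frac{nd}N+\frac n{\varepsilon^2}\Big)\Big)=O(\varepsilon S\sqrt n).$$
Apply this construction with $\varepsilon$ divided by a large constant, and stop if the number of queries exceeds nine times the bound on its expectation. By Markov's inequality, the resulting rule has the required width and fails with probability at most $2/9$.

In the noisy model, answer each signed query by averaging $O(\nu^{-2}\delta^{-2}\ln(2\chi))$ visits, rounded up, to each of its two children. With probability at least $8/9$, all errors are at most $\nu$. The run then coincides with one whose errors are clipped to $[-\nu,\nu]$, to which Theorem 3 applies. For the single-deviation rule, it suffices to estimate each child to within $\varepsilon S/(4\sqrt n)$. ∎

*Proof of Corollary 2.* (a) View the policy as a rule that outputs its best child. The gap of that child is at most $\mathrm{Reg}_T/T$. Take $\varepsilon=\min\{1/50,\ c'\sqrt{n/\chi}\}$. For sufficiently small $c$ and $c'$, Theorem 1 shows that this rule is not $\varepsilon$-accurate.

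(b) Take $\varepsilon=C'\sqrt{n/\chi}$. For large $C'$ and then large $C$, we have $\varepsilon\le1/50$, and Theorem 1 gives a rule of width at most $\chi-1$. Run it and then play its output. The polynomially many exploratory visits cost at most $2S\sqrt n$ each. Their total is at most $TnS/\sqrt\chi$ once $T$ exceeds a polynomial in $n,d,1/S$. ∎

### A.3 Proof of Theorem 4

**(a)** The upper bound is the single-deviation rule. For the lower bound, answer every evaluation with zero. Let $\Pi$ project onto the span of the children and the output, so its rank is at most $\chi+1$. A uniformly random joint action $a$ has $\|\mathbb Ea\|^2=n/d$ and covariance at most $\mathrm{Id}/d$. Thus $\mathbb E\|\Pi a\|^2\le(n+\chi+1)/d$.

For some $a$, the vector $f=a-\Pi a$ therefore has $\|f\|^2\ge n-(n+\chi+1)/d$. If $f\ne0$, then $\theta=Sf/\|f\|$ is consistent with all the answers and gives the output a gap of at least $S\|f\|$. Accuracy forces $\|f\|^2\le\varepsilon^2n$, which proves the claim.

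**(b) Upper bound.** Choose a uniformly random baseline and put $\delta=\varepsilon S/(40\sqrt n)$. By (1), the event $\|z\|_F^2\le\Gamma:=12S^2/\delta^2$ has probability at least $5/6$. Condition on such a baseline, and put $B=\lceil8\Gamma/d\rceil$.

In one repetition, give each row an independent uniform label in $[B]$, a random sign and a random permutation of its entries. Query every column sum within every label. These $Bd$ signed queries estimate each entry with mean squared error at most $\rho=\Gamma/(Bd)\le1/8$. The median of $L$ repetitions errs by more than $1$ with probability at most $(4\rho)^{L/2}$. This is at most $\varepsilon/(40d)$ for some $L=O_\varepsilon(\ln d/\ln(2+d/n))$.

Each agent takes its action with the largest median. Agent $i$ loses at most $2\delta$, except on an event of probability at most $\varepsilon/40$, where it loses at most $2\|\theta_{i,\cdot}\|_2$. The expected gap is thus at most $\varepsilon S\sqrt n/10$. The rule fails with probability at most $1/6+1/10$, and its width $2BdL$ has the stated order.

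**(b) Lower bound.** For bounded $d$, use Theorem 1. Now let $d$ be large and let $a^*$ be a uniformly random joint action. All information quantities below are conditional on the rule's randomness, which fixes its children. If $\hat a$ agrees with $a^*$ in at least $n/4$ coordinates in expectation, then Fano's inequality, applied to each coordinate, gives
$$I(a^*;\text{answers})\ge n\big(\tfrac14\ln d-\ln2\big)=\Omega(n\ln d). \tag{7}$$

If $d\ge n$, take $\theta=(S/\sqrt n)a^*$, so that accuracy implies (7). Each answer is a multiple of a nonnegative integer variable with mean $n/d$. Its entropy is at most that of a geometric variable with the same mean, which is $O\big(\frac nd\ln(2+\frac dn)\big)$. Hence $\chi=\Omega\big(d\ln d/\ln(2+d/n)\big)$.

If $d<n$, take $\theta=\frac S{4\sqrt n}(a^*+g/\sqrt d)$, where $g$ is a standard Gaussian vector. With probability at least $8/9$, we have $\|\theta\|_2\le S$. For large $d$, with probability at least $17/18$, we also have $2\sum_i\max_j|g_{ij}|/\sqrt d\le0.4n$. Accuracy then implies that, with probability at least $\frac89\cdot\frac23-\frac1{18}>\frac12$, the output has at most $(0.4+4\varepsilon)n<n/2$ wrong coordinates. So (7) holds.

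The answers are a function of $U(a^*+g/\sqrt d)$, where $U$ has at most $\chi$ orthonormal rows. The signal $Ua^*$ has covariance at most $\mathrm{Id}/d$, and the independent Gaussian noise has covariance exactly $\mathrm{Id}/d$. The mutual information is therefore at most $\frac\chi2\ln2$, and $\chi=\Omega(n\ln d)$. ∎
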